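# Tight bounds on proper private learning for subclasses of an arbitrary concept class

Claude

*Autonomous unpublished manuscript*

**Abstract** Every finite concept class $\mathcal C$ can be learned properly, under pure differential privacy, from $O(\log|\mathcal C|)$ examples. Beimel, Brenner, Kasiviswanathan and Nissim (Mach. Learn. 94:401–437, 2014) proved that point functions require this many examples, although an improper private learner needs only $O(1)$. We show that their lower bound is present, almost in full, inside every concept class.

If $\mathcal C$ has Littlestone dimension $L$, then some subclass of $\mathcal C$ requires $\Omega(L+\log|\mathcal C|/\log(L+1))$ examples for proper private learning. We also construct classes for which this bound is tight. Hence the number of examples needed for the hardest subclass, minimized over all classes of size $N$, is $\Theta(\log N/\log\log N)$. It follows that every class that is privately learnable from $n$ examples has a subclass whose proper private learners need $\Omega(\log|\mathcal C|/\log(n+1))$ examples.

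For private data release, the lower bound holds for the class itself: sanitizing any $N$ distinct counting queries under pure differential privacy requires a database of size $\Omega(\log N/\log\log N)$.

**Keywords** Differential privacy · Proper learning · Sample complexity · Littlestone dimension · Private data release

## 1 Introduction

Suppose that an analyst holds a list of $N$ admissible classification rules, and must use sensitive records to select an accurate rule from the list. Without privacy, the number of records she needs is governed by the VC-dimension of the list, and may be independent of $N$. With pure differential privacy, the private Occam's razor of Kasiviswanathan et al. (2011) does the job with $O(\log N)$ records. That algorithm ignores the structure of the rules, so one might hope to do much better on well-structured lists.

Beimel et al. (2014) showed that this hope fails for the class $\mathtt{POINT}_d$ of the $2^d$ point functions. A private learner that must output a point function (a *proper* learner) needs $\Omega(d)$ examples, while one that may output any function needs $O(1)$. They also showed that a private release of approximate counts for all point functions needs $\Omega(d)$ records. Both lower bounds use a special feature of point functions: each of them is, under a suitable distribution, the only accurate member of the class. A class with this feature is called *minimal*.

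These bounds are optimal for $\mathtt{POINT}_d$, so what remains is to determine how far they extend. Most classes are not minimal, and their members can stand in for one another. Could a large class be so redundant that every list drawn from it is easy to learn properly and privately? We determine, up to a constant factor, how much can be saved in this way. The answer is a factor of $\log\log N$.

### 1.1 Our contributions

In this overview privacy is pure, and the accuracy, confidence and privacy parameters are small constants. For a class $\mathcal C$ of Littlestone dimension $L\ge1$, define

$$\Lambda(\mathcal C)=L+\frac{\log|\mathcal C|}{\log(L+1)}. \tag{1}$$

Since $L\le\log|\mathcal C|$, we always have $\Lambda(\mathcal C)=\Omega(\log|\mathcal C|/\log\log|\mathcal C|)$. Table 1 compares our lower bounds with earlier ones.

**Table 1** Lower bounds on the sample size for a class with $N$ concepts and Littlestone dimension $L$. The earlier general bounds are discussed in Sect. 1.2.

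| Task | Point functions (Beimel et al. 2014) | Every class, earlier | Every class, this paper |
|---|---|---|---|
| Proper learning of the hardest subclass | $\Omega(\log N)$ | $\Omega(L)$, which can be constant | $\Omega\big(L+\frac{\log N}{\log(L+1)}\big)$, tight |
| Sanitization of the class | $\Omega(\log N)$ | $\Omega(L+\sqrt{\log N})$ | $\Omega\big(L+\frac{\log N}{\log(L+1)}\big)$ |

#### 1.1.1 Proper private learning

Our main result (Theorems 3.2 and 3.7) is that every class $\mathcal C$ contains a minimal subclass of size $2^{\Omega(\Lambda(\mathcal C))}$. With accuracy $\alpha$, confidence $\beta$ and privacy $\epsilon$, learning this subclass properly requires

$$\Omega\left(\frac{\Lambda(\mathcal C)+\log(1/\beta)}{\epsilon\alpha}\right)$$

examples. For both $\mathtt{POINT}_d$ and the class $\mathtt{INTERVAL}_d$ of Beimel et al., we have $\Lambda=\Theta(d)$. Thus the general bound loses nothing on their examples.

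Their separation between proper and improper learning extends as well. If $\mathcal C$ has an improper private learner with $n$ examples, then the subclass is improperly learnable with $n$ examples, but needs $\Omega(\log|\mathcal C|/\log(n+1))$ examples to be learned properly. Passing to a subclass is unavoidable, since adding a few hypotheses to $\mathtt{POINT}_d$ makes proper learning easy (Remark 3.9).

The denominator in (1) is also unavoidable. We construct classes $\mathcal C$ in which *every* subclass is properly and privately learnable from $O(\log|\mathcal C|/\log\log|\mathcal C|)$ examples (Theorem 4.1). Together with the lower bound, this gives the exact rate $\Theta(\log N/\log\log N)$ (Corollary 4.7).

#### 1.1.2 Non-interactive sanitization

A sanitizer for a class also serves all its subclasses. We can therefore show that every class $\mathcal C$ itself requires a database of size $\Omega((\Lambda(\mathcal C)+\log(1/\beta))/(\epsilon\alpha))$ (Theorem 5.1). In terms of the number $N$ of queries, this is within a factor of $O(\log\log N)$ of the best possible general bound, because point functions can be sanitized with $O(\log N)$ records.

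### 1.2 Related work

Private learning was defined by Kasiviswanathan et al. (2011), and the closest work to ours is Beimel et al. (2014). Beimel et al. (2019) characterized the sample complexity of pure private learning by the representation dimension. Feldman and Xiao (2015) related it to one-way communication complexity, and proved the lower bound $\Omega(L)$ for all learners. Since $L=1$ for point functions, this lower bound does not capture the cost of being proper.

Under approximate privacy, learnability is equivalent to finite Littlestone dimension (Alon et al. 2022), also for proper learners (Ghazi et al. 2021). Quantitative bounds in that model were recently sharpened by Moran and Yan (2026), Stemmer and Tsfadia (2026), and Dharangutte and Sanyal (2026). There, point functions are properly learnable from $O(\log(1/\delta))$ examples (Beimel et al. 2016). Our learning lower bound extends to approximate privacy up to this threshold.

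For sanitization, Blum et al. (2013) gave an upper bound of $O(\mathrm{VC}(\mathcal C)\log|X|)$ over a domain $X$, and a lower bound of $\Omega(\mathrm{VC}(\mathcal C))$. Particular classes meet the upper bound (see Beimel et al. 2016), and Fitzsimons (2026) recently improved the worst-case dependence on accuracy. Two further lower bounds apply to every class. A packing argument gives $\Omega(\log|X|)$, once points on which all concepts behave identically are merged. The reduction from learning to sanitization of Beimel et al. (2016), combined with Feldman and Xiao (2015), gives $\Omega(L)$. In terms of $N$, these bounds and the lemma of Sauer (1972) yield $\Omega(\sqrt{\log N})$.

By the minimax theorem, a class is minimal when each member is far, in the maximum norm, from the convex hull of the others. This is a form of the convex separation studied by Bourgain et al. (1989) and Artstein et al. (2004) in connection with duality of metric entropy. The general estimates from that work lose factors logarithmic in the ambient dimension, in both entropy and scale (see Milman 2007). Here that dimension is $|X|$, so the loss can be as large as $\log|\mathcal C|$. Entropy duality with constant losses was recently disproved (OpenAI 2026). Our results concern Boolean, non-convex sets at a fixed scale, and do not use these theorems.

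Our proofs borrow several ideas. The passage from minimality to sample complexity follows Beimel et al. (2014). Feldman and Xiao (2015) used branches of mistake trees as hard instances, and the predictors in Lemma 3.5 are the experts of Ben-David et al. (2009). Arguments that repeatedly lower the Littlestone dimension appear in Malliaris and Shelah (2014) and Ghazi et al. (2021). Lemma 4.3 uses the derandomization of Newman (1991).

### 1.3 Questions for future exploration

Our construction shows tightness for learning only. We do not know whether every class requires $\Omega(\log|\mathcal C|)$ records for sanitization. We also do not know whether the Littlestone dimension in the denominator of (1) can be replaced by the VC-dimension. Finally, our arguments ignore running time, and an explicit version of the class in Sect. 4 would be of interest.

### 1.4 Organization

Section 2 collects definitions and known results. Section 3 proves the lower bound for proper learning, and Sect. 4 shows that it is tight. Section 5 treats sanitization.

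## 2 Preliminaries

**Notation** We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. Domains are finite. A concept class over $X$ is a set of distinct functions $X\to\{0,1\}$.

### 2.1 Preliminaries from privacy

**Definition 2.1** (Dwork et al. 2006, for $\delta=0$) An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if
$$\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$$
for every event $E$ and all databases $S,S'$ of equal size that differ in one entry. When $\delta=0$ we call it *$\epsilon$-differentially private*.

If $S$ and $S'$ differ in at most $t$ entries, then iterating the definition and using $e^\epsilon-1\ge\epsilon$ gives

$$\Pr[\mathcal A(S)\in E]\le e^{\epsilon t}\big(\Pr[\mathcal A(S')\in E]+\delta/\epsilon\big). \tag{2}$$

### 2.2 Preliminaries from learning theory

For a distribution $\mathcal D$ on $X$, let $\mathrm{error}_{\mathcal D}(c,h)=\Pr_{x\sim\mathcal D}[c(x)\ne h(x)]$. For a nonempty sequence $\mathbf x$ of points, $\mathrm{error}_{\mathbf x}$ denotes the error on a uniformly chosen entry of $\mathbf x$.

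**Definition 2.2** (Valiant 1984) An *$(\alpha,\beta)$-PAC learner* for $\mathcal C$ with sample size $m$ is an algorithm with the following guarantee. For every $c\in\mathcal C$ and every $\mathcal D$, given $m$ independent points from $\mathcal D$ labeled by $c$, it outputs $h$ with $\mathrm{error}_{\mathcal D}(c,h)\le\alpha$ with probability at least $1-\beta$. It is *proper* if its output always lies in $\mathcal C$.

A *tree* of depth $\ell$ assigns a point $x_\sigma$ to each binary string $\sigma$ of length less than $\ell$. A *branch* is a string $y\in\{0,1\}^\ell$. It determines a sequence $\mathbf x^y$ whose $t$th entry is $x^y_t=x_{y_1\cdots y_{t-1}}$.

**Definition 2.3** (Littlestone 1988) A class *shatters* a tree if for every branch $y$ it contains a concept $c_y$ with $c_y(x^y_t)=y_t$ for all $t$. Its *Littlestone dimension*, $\mathrm{Ldim}$, is the largest depth of a shattered tree. We set $\mathrm{Ldim}(\emptyset)=-1$.

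A class has dimension 0 exactly when it is a singleton. Write $\mathcal G_{x,b}=\{c\in\mathcal G:c(x)=b\}$. The *default label* of $x$ for $\mathcal G$ is the bit $b$ maximizing $\mathrm{Ldim}(\mathcal G_{x,b})$, with ties resolved to 0. If $\mathcal G\neq\emptyset$ and $b$ is not the default label, then

$$\mathrm{Ldim}(\mathcal G_{x,b})\le\mathrm{Ldim}(\mathcal G)-1. \tag{3}$$

Indeed, otherwise both restrictions would have full dimension, and placing $x$ at the root would give a deeper shattered tree.

### 2.3 Private learning

**Definition 2.4** (Beimel et al. 2014) A class $\mathcal H$ *$\alpha$-represents* $\mathcal C$ if, for every $c\in\mathcal C$ and every $\mathcal D$, some $h\in\mathcal H$ has $\mathrm{error}_{\mathcal D}(c,h)\le\alpha$. We call $\mathcal C$ *$\alpha$-minimal* if no strict subclass $\alpha$-represents it.

**Theorem 2.5** (Kasiviswanathan et al. 2011; see Beimel et al. 2014, Theorem 3.2) *Let $0<\epsilon\le1$. If $\mathcal H$ $(\alpha/2)$-represents $\mathcal C$, then $\mathcal C$ has an $\epsilon$-differentially private $(\alpha,\beta)$-PAC learner with outputs in $\mathcal H$ and sample size $O((\log|\mathcal H|+\log(1/\beta))/(\epsilon\alpha))$.*

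**Theorem 2.6** (Feldman and Xiao 2015) *Every $1$-differentially private $(1/4,1/4)$-PAC learner for $\mathcal C$, proper or not, uses $\Omega(\mathrm{Ldim}(\mathcal C))$ examples.*

### 2.4 Concentration and counting bounds

We use three standard facts.

- The average of $n$ independent bits exceeds its mean by at least $\gamma$ with probability at most $e^{-2\gamma^2n}$, and the same bound holds for the lower tail (Hoeffding 1963).
- For $\eta\le1/2$, the set $[n]$ has at most $2^{h_2(\eta)n}$ subsets of size at most $\eta n$, where $h_2$ is the binary entropy function.
- A graph with $n$ vertices and average degree at most $\Delta$ has an independent set of size at least $n/(\Delta+1)$ (Turán's theorem).

A *predictor* is a rule that guesses each bit $y_t$ of a string $y\in\{0,1\}^\ell$ from $y_1,\dots,y_{t-1}$. It *$\alpha$-fits* $y$ if at most $\alpha\ell$ of its guesses are wrong. For uniform $y$, the indicators of its mistakes are independent fair bits. Hence, for $\alpha<1/2$, every predictor satisfies

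$$\Pr_y[\text{the predictor }\alpha\text{-fits }y]\le e^{-2(1/2-\alpha)^2\ell}. \tag{4}$$

Given a tree, a function $h:X\to\{0,1\}$ defines the predictor whose $t$th guess is $h(x^y_t)$.

## 3 Proper private learning vs. class size

We first find a large minimal subclass, and then convert it into a lower bound on the sample size. For use in Sect. 5, we keep track of the number of points needed to certify minimality.

**Definition 3.1** A nonempty sequence $\mathbf x$ is an *$\alpha$-witness* for $c$ in $\mathcal M$ if $\mathrm{error}_{\mathbf x}(c,c')>\alpha$ for all $c'\in\mathcal M\setminus\{c\}$.

A class in which every member has an $\alpha$-witness is $\alpha$-minimal.

### 3.1 Every class has a large minimal subclass

**Theorem 3.2** *For every $0<\alpha<1/2$ there is $\kappa_\alpha>0$ such that the following holds. Every class $\mathcal C$ with $|\mathcal C|\ge2$ has a subclass $\mathcal M$ with*
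$$\log|\mathcal M|\ge\kappa_\alpha\,\Lambda(\mathcal C),$$
*in which every member has an $\alpha$-witness of length at most $\mathrm{Ldim}(\mathcal C)$.*

The idea is as follows. If there is no large minimal subclass, then most concepts have many approximators on every short sequence. We take a deep tree shattered by such concepts, and choose a branch that cannot be approximated without many departures from the default labels. Many approximators of this branch share one labeling of it. By (3), they form a large subclass whose dimension is smaller by a constant *factor*. After $O(\log(L+1))$ such steps a single concept remains, so the class could not have been large.

For the rest of this subsection, fix $\alpha$ and $\mathcal C$. Put $L=\mathrm{Ldim}(\mathcal C)\ge1$ and $\gamma=1/2-\alpha$, and define $\eta\in(0,1/2)$ by $h_2(\eta)=\gamma^2$. Let $\mu$ be the largest size of a subclass in which every member has an $\alpha$-witness of length at most $L$. Any two distinct concepts form such a subclass, so $\mu\ge2$.

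**Lemma 3.3** *Let $\emptyset\ne\mathcal U\subseteq\mathcal C$, and assign to each $c\in\mathcal U$ a nonempty sequence $\mathbf x^c$ of length at most $L$. If at most $b|\mathcal U|$ pairs $(c,c')\in\mathcal U^2$ satisfy $\mathrm{error}_{\mathbf x^c}(c,c')\le\alpha$, then $\mu>|\mathcal U|/(2b)$.*

*Proof* Join two distinct concepts if they form such a pair in either order. The $|\mathcal U|$ pairs $(c,c)$ are among those counted, so the graph has at most $(b-1)|\mathcal U|$ edges. It therefore has an independent set of size at least $|\mathcal U|/(2b-1)$. Within this set, $\mathbf x^c$ is an $\alpha$-witness for $c$. □

**Lemma 3.4** $L\le\gamma^{-2}\log\mu$.

*Proof* Take a shattered tree of depth $L$. Let $\mathcal U$ consist of the $2^L$ distinct concepts $c_y$, and assign $\mathbf x^y$ to $c_y$. By (4), each $c'\in\mathcal U$ satisfies $\mathrm{error}_{\mathbf x^y}(c_y,c')\le\alpha$ for at most $2^{(1-2\gamma^2)L}$ branches $y$. Lemma 3.3 gives $2\mu>2^{2\gamma^2L}$, and $2\mu\le\mu^2$. □

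The next lemma is the main step.

**Lemma 3.5** *Let $\mathcal V\subseteq\mathcal C$ have dimension $\lambda\ge1$. Then there is a nonempty $\mathcal V'\subseteq\mathcal V$ with*
$$\mathrm{Ldim}(\mathcal V')\le(1-\eta/2)\lambda\qquad\text{and}\qquad|\mathcal V'|\ge\frac{|\mathcal V|}{4\mu\,2^\lambda}.$$

*Proof* Call $c\in\mathcal V$ *exposed* if some nonempty sequence $\mathbf x$ of length at most $L$ satisfies
$$\big|\{c'\in\mathcal V:\mathrm{error}_{\mathbf x}(c,c')\le\alpha\}\big|\le\frac{|\mathcal V|}{4\mu}.$$
If at least half of $\mathcal V$ were exposed, then Lemma 3.3, applied to the exposed concepts with $b=|\mathcal V|/(4\mu)$, would give $\mu>\mu$. So the set $\mathcal W$ of unexposed concepts has more than $|\mathcal V|/2$ members. Let $\ell=\mathrm{Ldim}(\mathcal W)$. If $\ell\le\lambda/2$, we take $\mathcal V'=\mathcal W$. Assume from now on that $\ell>\lambda/2$, and fix a tree of depth $\ell$ shattered by $\mathcal W$.

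For each $E\subseteq[\ell]$ we define a predictor $p_E$. On a branch $y$, it starts with $\mathcal G_0=\mathcal V$. At step $t$, its guess $w_t$ is the default label of $x^y_t$ for $\mathcal G_{t-1}$ if $t\notin E$, and the opposite label if $t\in E$. It then sets $\mathcal G_t=(\mathcal G_{t-1})_{x^y_t,w_t}$. The guess $w_t$ depends only on $E$ and on $x^y_1,\dots,x^y_t$, and these points are determined by $y_1,\dots,y_{t-1}$. Thus $p_E$ is indeed a predictor.

There are at most $2^{\gamma^2\ell}$ sets $E$ with $|E|\le\eta\ell$. By (4), the probability that one of their predictors $\alpha$-fits a uniform branch is at most $2^{\gamma^2\ell}e^{-2\gamma^2\ell}<1$. Fix a branch $y$ that none of them $\alpha$-fits.

The concept $c_y\in\mathcal W$ is not exposed, and $\ell\le L$. Hence more than $|\mathcal V|/(4\mu)$ members of $\mathcal V$ label $\mathbf x^y$ by a string within Hamming distance $\alpha\ell$ of $y$. There are at most $2^\ell\le2^\lambda$ such strings. For one of them, say $w$, the class
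$$\mathcal V'=\{c\in\mathcal V:c(x^y_t)=w_t\text{ for all }t\in[\ell]\}$$
is nonempty and has the required size.

Now obtain $\mathcal V'$ from $\mathcal V$ by imposing the labels $w_1,\dots,w_\ell$ in order. Let $E$ be the set of steps at which the imposed label is not the current default. By induction on $t$, the guesses of $p_E$ on $y$ are exactly $w$. So $p_E$ $\alpha$-fits $y$, and the choice of $y$ forces $|E|>\eta\ell$. By (3), each step in $E$ lowers the dimension, and no step raises it. Therefore
$$\mathrm{Ldim}(\mathcal V')\le\lambda-\eta\ell\le(1-\eta/2)\lambda.\qquad\square$$

*Proof of Theorem 3.2* Starting from $\mathcal V_0=\mathcal C$, apply Lemma 3.5 repeatedly until reaching a class $\mathcal V_R$ of dimension 0, that is, a singleton. We have $\mathrm{Ldim}(\mathcal V_r)\le(1-\eta/2)^rL$. Since $\mathrm{Ldim}(\mathcal V_{R-1})\ge1$,
$$R\le1+\frac2\eta\ln L\le\frac3\eta\log(L+1),\qquad\text{and}\qquad\sum_{r<R}\mathrm{Ldim}(\mathcal V_r)\le\frac{2L}\eta.$$
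Multiplying the losses in size, and using $4\mu\le\mu^3$, we get
$$\log|\mathcal C|\le R\log(4\mu)+\frac{2L}\eta\le\frac9\eta\log(L+1)\log\mu+\frac{2L}\eta.$$
Divide by $\log(L+1)\ge1$, add $L$, and apply Lemma 3.4. This gives
$$\Lambda(\mathcal C)\le\Big(\frac9\eta+\frac2{\eta\gamma^2}+\frac1{\gamma^2}\Big)\log\mu.\qquad\square$$

### 3.2 The lower bound on the sample size

To obtain the factor $1/\alpha$ in the sample size, we need a point whose label carries no information.

**Corollary 3.6** *There are absolute constants $N_0$ and $\kappa>0$ such that every class $\mathcal C$ with $|\mathcal C|\ge N_0$ has a subclass $\mathcal C^\star$ with the following properties.*

1. *$|\mathcal C^\star|\ge128$ and $\ln|\mathcal C^\star|\ge\kappa\Lambda(\mathcal C)$.*
2. *Every member has a $(1/4)$-witness in $\mathcal C^\star$ of length at most $\mathrm{Ldim}(\mathcal C)$.*
3. *All members agree on some point $x_0$.*

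*Proof* Take $\mathcal M$ from Theorem 3.2 with $\alpha=1/4$. Since $\Lambda(\mathcal C)$ tends to infinity with $|\mathcal C|$, we have $|\mathcal M|\ge256$ when $N_0$ is large enough. Fix any $x_0$, and keep the members of $\mathcal M$ that give it the majority label. At least $|\mathcal M|/2\ge\sqrt{|\mathcal M|}$ concepts remain. □

**Theorem 3.7** *Let $|\mathcal C|\ge N_0$, and let $\mathcal C^\star$ be as in Corollary 3.6. For all $0<\alpha,\beta\le1/4$ and $\epsilon>0$, every proper $\epsilon$-differentially private $(\alpha,\beta)$-PAC learner for $\mathcal C^\star$ uses*
$$m=\Omega\left(\frac{\Lambda(\mathcal C)+\log(1/\beta)}{\epsilon\alpha}\right)$$
*examples, with an absolute implied constant. More generally, under $(\epsilon,\delta)$-differential privacy,*
$$m\ge\frac1{16\epsilon\alpha}\min\Big\{\frac\kappa2\Lambda(\mathcal C)+\ln\frac1\beta,\ \ln\frac\epsilon{4\delta}\Big\},$$
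*where the second term is infinite for $\delta=0$.*

*Proof* Let $\mathcal A$ be the learner. For $c\in\mathcal C^\star$, let $\mathcal D_c$ return a uniform entry of the witness of $c$ with probability $4\alpha$, and $x_0$ otherwise. Under $\mathcal D_c$, every other member of $\mathcal C^\star$ has error greater than $\alpha$. So, with target $c$, the learner outputs $c$ with probability at least $1-\beta$.

By Markov's inequality, with probability at least $1/2$ the sample contains at most $8\alpha m$ points other than $x_0$. Conditioned on this event, the learner fails with probability at most $2\beta$. Hence there is a fixed database $S_c$, with at most $8\alpha m$ such points, for which
$$\Pr[\mathcal A(S_c)=c]\ge1-2\beta\ge1/2.$$
All these databases give $x_0$ the same label, so any two differ in at most $16\alpha m$ entries.

Fix $c_0\in\mathcal C^\star$. Some $c\ne c_0$ has $\Pr[\mathcal A(S_{c_0})=c]\le2\beta/(|\mathcal C^\star|-1)$. By (2),
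$$\frac12\le e^{16\epsilon\alpha m}\Big(\frac{2\beta}{|\mathcal C^\star|-1}+\frac\delta\epsilon\Big),
\qquad\text{so}\qquad
e^{16\epsilon\alpha m}\ge\min\Big\{\frac{|\mathcal C^\star|-1}{8\beta},\frac\epsilon{4\delta}\Big\}.$$
Finally, $(|\mathcal C^\star|-1)/8\ge\sqrt{|\mathcal C^\star|}\ge e^{\kappa\Lambda(\mathcal C)/2}$. □

### 3.3 Separation between proper and improper private learning

**Corollary 3.8** *Suppose that $|\mathcal C|\ge N_0$ and that $\mathcal C$ has a $1$-differentially private $(1/4,1/4)$-PAC learner with sample size $n$. Then, with the same parameters, $\mathcal C^\star$ is improperly learnable from $n$ examples, while every proper private learner for it needs $\Omega(\log|\mathcal C|/\log(n+1))$ examples.*

*Proof* A learner for $\mathcal C$ also learns $\mathcal C^\star$. Theorem 2.6 gives $\mathrm{Ldim}(\mathcal C)=O(n)$, and Theorem 3.7 gives the lower bound. □

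*Remark 3.9* One cannot replace $\mathcal C^\star$ by $\mathcal C$ in Theorem 3.7. By Lemma 4.1 of Beimel et al. (2014), some class $\mathcal H_d$ of size $O(d/\alpha^2)$ $(\alpha/2)$-represents $\mathtt{POINT}_d$. It then also $(\alpha/2)$-represents $\mathtt{POINT}_d\cup\mathcal H_d$. By Theorem 2.5, for fixed parameters this union is properly and privately learnable from $O(\log d)$ examples.

## 4 Tightness of the lower bound

We now show that the factor $\log(L+1)$ can be saved on all subclasses of a class at once.

**Theorem 4.1** *Let $k\ge4$ be an integer, and let $s$ be a power of two with $16^k\le s\le2^{2^k}$. There is a class $\mathcal C$ with $\log|\mathcal C|=ks$ and $\log(\mathrm{Ldim}(\mathcal C)+1)\le6k$ that has the following property. For every $0<\alpha<1$, every nonempty $\mathcal V\subseteq\mathcal C$ is $\alpha$-represented by some $\mathcal H\subseteq\mathcal V$ with*
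$$\log|\mathcal H|\le\frac{39s}\alpha=O\left(\frac{\log|\mathcal C|}{\alpha\log(\mathrm{Ldim}(\mathcal C)+1)}\right).$$

An $\alpha$-minimal $\mathcal V$ must equal $\mathcal H$, so Theorem 3.2 is tight for these classes. By Theorem 2.5, so is Theorem 3.7 for fixed $\alpha,\beta,\epsilon$.

The concepts will be the leaves of a tree with $k$ levels and $2^s$ children per node, and the domain will be the nodes below the root. A concept must also label the subtrees that branch off its path. On each of them it uses a hypothesis from a small class that represents the deeper levels. The hypothesis is selected by the relation between the child on the concept's path and the child leading to that subtree.

This relation needs two properties. It must be computable from a short sketch, so that the representing classes stay small. It must also take many values on every large set of children, so that suitable approximators survive in every subclass. The column space of the difference of two matrices has both properties.

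### 4.1 The concept class

For $i\in[k]$, put
$$K_i=2^{2k+1-i},\qquad n_i=s/K_i,$$
and let $\Sigma_i$ be the set of $K_i\times n_i$ matrices over $\mathbb F_2$. Then $|\Sigma_i|=2^s$ and $n_i\ge K_i\ge2^{k+1}$. Let $Z=\Sigma_1\times\dots\times\Sigma_k$. The domain $X$ consists of the nonempty prefixes of members of $Z$, so $|X|\le2^{ks+1}$. We write $\mathrm{col}(A)$ for the column space of a matrix $A$.

The class depends on *tables* $T_1,\dots,T_{k-1}$, which are chosen in Sect. 4.2. For each $A\in\Sigma_i$ and each nonzero subspace $P\subseteq\mathbb F_2^{K_i}$, the entry $T_i(A,P)$ is a function $X\to\{0,1\}$.

**Procedure $\mathrm{Eval}_i$** The input is a point $x=(x_1,\dots,x_t)$, together with subspaces $P_j\subseteq\mathbb F_2^{K_j}$ for $i\le j\le t$.

1. If $t<i$, or all the $P_j$ are zero, return 1.
2. Let $j\ge i$ be the first index with $P_j\ne\{0\}$. If $j=t$, return 0.
3. Otherwise, return the value of $T_j(x_j,P_j)$ at $x$.

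For $z\in Z$, let $f^i_z(x)$ be the output of $\mathrm{Eval}_i$ with $P_j=\mathrm{col}(z_j-x_j)$. This function depends only on the tables $T_i,\dots,T_{k-1}$. We define
$$c_z=f^1_z,\qquad\mathcal C=\{c_z:z\in Z\}.$$
If $z$ and $z'$ first differ at coordinate $i$, then $c_z$ and $c_{z'}$ take the values 1 and 0 at $(z_1,\dots,z_i)$. Thus $|\mathcal C|=2^{ks}$ for every choice of tables.

Let $e_z(x)$, the *exit level* of $x$, be one plus the length of the longest common prefix of $x$ and $z$.

**Observation 4.2** *Suppose that $z$ and $z'$ first differ at coordinate $i$, and let $i+2\le j\le k$. Put $g=T_i(z_i,\mathrm{col}(z_i'-z_i))$. Then, for every $\mathcal D$,*
$$\mathrm{error}_{\mathcal D}(c_z,c_{z'})\le\Pr_{x\sim\mathcal D}[i\le e_z(x)<j]+\mathrm{error}_{\mathcal D}(f_z^j,g).$$

*Proof* If $e_z(x)<i$, then the value $c_z(x)$ is decided using only coordinates of $z$ before $i$. Hence $c_z(x)=c_{z'}(x)$. If $e_z(x)\ge j$, then $x$ agrees with $z$ on its first $j-1\ge i+1$ coordinates. In that case $c_z(x)=f_z^j(x)$ and $c_{z'}(x)=g(x)$. □

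### 4.2 Choosing the tables

We first show that the levels from $i$ onward have a small representation, whatever the tables are.

**Lemma 4.3** *For every $i\in[k]$ and every choice of $T_i,\dots,T_{k-1}$, there is a class $\mathcal R_i$ of size at most $2^{3K_i^2}$ that $(1/k)$-represents $\{f_z^i:z\in Z\}$.*

*Proof* A *seed* is a tuple $(G_i,\dots,G_k)$, where $G_j$ is an $n_j\times2K_j$ matrix over $\mathbb F_2$. Choose a seed uniformly. For $A\in\Sigma_j$ we have $\mathrm{col}(AG_j)\subseteq\mathrm{col}(A)$. The inclusion is strict only if some $u\in\mathbb F_2^{K_j}$ has $u^\top A\ne0$ and $u^\top AG_j=0$. This has probability at most $2^{K_j}2^{-2K_j}$.

Say that a seed *fails* on $(z,x)$ if $\mathrm{col}((z_j-x_j)G_j)\neq\mathrm{col}(z_j-x_j)$ for some coordinate $j\ge i$ of $x$. For a fixed pair, this has probability at most $k2^{-K_k}\le1/(2k)$. Draw $6k^3s$ independent seeds. By Hoeffding's inequality, the probability that more than a $1/k$ fraction of them fail on a given pair is at most $e^{-3ks}$. There are at most $2^{2ks+1}<e^{3ks}$ pairs. So we may fix a list of seeds of which at most a $1/k$ fraction fail on each pair.

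For each listed seed, and each tuple $(Y_i,\dots,Y_k)$ where $Y_j$ is a $K_j\times2K_j$ matrix, include in $\mathcal R_i$ the function that runs $\mathrm{Eval}_i$ on $x$ with
$$P_j=\mathrm{col}(Y_j-x_jG_j).$$
If $Y_j=z_jG_j$ for all $j$, this function equals $f_z^i(x)$ whenever the seed does not fail on $(z,x)$. By averaging, for every $z$ and $\mathcal D$ some listed seed gives error at most $1/k$. Finally, since $\log s\le2^k$ and $K_i\ge2^{k+1}$,
$$\log|\mathcal R_i|\le\log(6k^3s)+\sum_{j\ge i}2K_j^2\le\tfrac13K_i^2+\tfrac83K_i^2.\qquad\square$$

Next we show that a large set of matrices determines many column spaces.

**Lemma 4.4** *Let $1\le r\le K\le n$, and let $J$ be a set of at least $2^{3rn+2}$ matrices of size $K\times n$ over $\mathbb F_2$. Then at least half of the matrices $A\in J$ satisfy*
$$\big|\{\mathrm{col}(A'-A):A'\in J\setminus\{A\}\}\big|\ge2^{r^2-1}.$$

*Proof* A matrix of rank less than $r$ is a product of a $K\times r$ matrix and an $r\times n$ matrix. So there are at most $2^{2rn}$ such matrices.

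Choose a uniform $r\times K$ matrix $U$, and partition $J$ according to the value of $UA$. There are at most $2^{rn}$ parts. Call a part *small* if it has at most $2^{2rn}$ members. The small parts contain at most $|J|/4$ matrices in total. By Markov's inequality, at least half of the $A\in J$ lie in a small part with probability at most $1/2$.

Fix such an $A$. Whenever its part is not small, the part contains some $A'$ with $\mathrm{rank}(A'-A)\ge r$, and $U$ vanishes on $\mathrm{col}(A'-A)$. This happens with probability at least $1/2$. But $U$ vanishes on any fixed subspace of dimension at least $r$ with probability at most $2^{-r^2}$. By the union bound, at least $2^{r^2-1}$ different subspaces must occur. □

**Lemma 4.5** *Let $i<k$, and let $\mathcal R_{i+1},\dots,\mathcal R_k$ be as in Lemma 4.3. There is a table $T_i$ with the following property. Whenever $i+3\le j\le k$ and $J\subseteq\Sigma_i$ satisfies $\log|J|\ge2^{3-(j-i)}s$, some $A\in J$ has*
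$$\mathcal R_j\subseteq\{T_i(A,\mathrm{col}(A'-A)):A'\in J\setminus\{A\}\}. \tag{5}$$

*Proof* Fill each entry of $T_i$ independently, by choosing a uniform $l\in\{i+1,\dots,k\}$ and then a uniform member of $\mathcal R_l$.

Fix $j$, and put $r=2K_j\le K_i$ and $M=2^{4rn_i}$. Then $\log M=2^{3-(j-i)}s$. Property (5) is preserved when $J$ grows, so it suffices to treat sets of size exactly $M$. Fix such a set $J$. By Lemma 4.4, for at least $M/2$ matrices $A\in J$, the right side of (5) involves at least $2^{4K_j^2-1}$ different table entries. Each entry equals a given $g\in\mathcal R_j$ with probability at least $2^{-3K_j^2}/k$. So (5) fails for such an $A$ with probability at most
$$2^{3K_j^2}\exp\big(-2^{K_j^2-1}/k\big)\le2^{-4s}.$$
The last inequality holds because $K_j\ge32$, $k\le K_j$ and $s\le2^{K_j}$, which give $2^{K_j^2-1}/k\ge3K_j^2+4s$.

Different matrices $A$ involve disjoint sets of entries. Hence (5) fails for all $A\in J$ with probability at most $2^{-2sM}$. There are at most $2^{sM}$ sets $J$ of size $M$. Summing over $J$ and $j$, the total failure probability is at most $k2^{-s}<1$. □

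We now fix the objects in the order $\mathcal R_k,T_{k-1},\mathcal R_{k-1},\dots,T_1,\mathcal R_1$, alternating between Lemmas 4.3 and 4.5. Each depends only on those before it. This completes the definition of $\mathcal C$.

### 4.3 Representing an arbitrary subclass

A target whose path passes little branching in the subclass will be placed in the representation itself. Any other target can be approximated by leaving its path in any one of several disjoint ranges of levels. One of these ranges must have small probability.

**Lemma 4.6** *For every nonempty $V\subseteq Z$ and every integer $q\ge1$, there is $H\subseteq V$ with $\log|H|\le13qs$ such that $\{c_z:z\in H\}$ $(1/q+1/k)$-represents $\{c_z:z\in V\}$.*

*Proof* In this proof, a *prefix* means a prefix of a member of $V$. The *children* of a prefix $u$ of length $i-1$ are the matrices $A\in\Sigma_i$ for which $(u,A)$ is a prefix.

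We rank the children of each prefix, from the highest rank down to rank 1. Let $J$ be the set of children that are still unranked, and let $\rho=|J|$. If some $j\in\{i+3,\dots,k\}$ satisfies $\log\rho\ge2^{3-(j-i)}s$, take the least such $j$, and give rank $\rho$ to a matrix $A\in J$ satisfying (5). Otherwise, give rank $\rho$ to any member of $J$. In the first case, all the matrices $A'$ in (5) receive lower ranks than $A$.

A prefix is determined by its sequence of ranks. Define its *weight* to be the product of these ranks, and put $B=2^{6qs}$. For each nonempty prefix of weight at most $B$, place in $H$ one member of $V$ that extends it. Since $\sum_{\rho\ge1}\rho^{-2}<2$,
$$|H|\le\sum_{t=1}^k\ \sum_{\rho_1,\dots,\rho_t\ge1}\frac{B^2}{(\rho_1\cdots\rho_t)^2}\le2^{k+1}B^2\le2^{13qs}.$$

Fix $z\in V$ and a distribution $\mathcal D$. Let $\rho_1,\dots,\rho_k$ be the ranks along $z$, and put $\theta_i=(\log\rho_i)/s\in[0,1]$. If $\sum_i\theta_i\le6q$, then $z\in H$ and we are done. Otherwise, starting at level 1, we can greedily form $q$ consecutive disjoint intervals of levels, on each of which the $\theta_i$ sum to a value in $[5,6)$. One of these intervals, $I=\{a,\dots,b\}$, satisfies
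$$\Pr_{x\sim\mathcal D}[e_z(x)\in I]\le1/q.$$

We claim that some $i\in I$ with $i\le b-3$ has $\theta_i\ge2^{3-(b-i)}$. If not, then
$$\sum_{i\in I}\theta_i<3+\sum_{t\ge3}2^{3-t}=5,$$
a contradiction. Fix such an $i$. When $z_i$ was ranked, the index $b$ met the condition in the ranking rule. So $z_i$ was chosen to satisfy (5) for some $j$ with $i+3\le j\le b$.

By Lemma 4.3, there is $g\in\mathcal R_j$ with $\mathrm{error}_{\mathcal D}(f_z^j,g)\le1/k$. By (5), the prefix $(z_1,\dots,z_{i-1})$ has a child $A'$, of lower rank than $z_i$, with
$$T_i(z_i,\mathrm{col}(A'-z_i))=g.$$
The prefix $(z_1,\dots,z_{i-1},A')$ has weight at most $\rho_1\cdots\rho_b\le B$. Hence some $z'\in H$ extends it. Since $\{i,\dots,j-1\}\subseteq I$, Observation 4.2 gives $\mathrm{error}_{\mathcal D}(c_z,c_{z'})\le1/q+1/k$. □

*Proof of Theorem 4.1* We have seen that $\log|\mathcal C|=ks$. If $k<2/\alpha$, take $\mathcal H=\mathcal V$, so that $\log|\mathcal H|\le ks<2s/\alpha$. Otherwise, apply Lemma 4.6 with $q=\lceil2/\alpha\rceil\le3/\alpha$.

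It remains to bound $L=\mathrm{Ldim}(\mathcal C)$. Since $k\ge4$, the class $\mathcal R_1$ $(1/4)$-represents $\mathcal C$. So every branch of a shattered tree of depth $L$ is $(1/4)$-fitted by a member of $\mathcal R_1$. By (4), $|\mathcal R_1|e^{-L/8}\ge1$. Thus $L\le24(\ln2)K_1^2\le17\cdot16^k$, and $\log(L+1)\le4k+5\le6k$. □

Combining the two bounds gives the exact rate.

**Corollary 4.7** *Fix $0<\alpha,\beta\le1/4$ and $0<\epsilon\le1$. Let $m(\mathcal V)$ be the least sample size of a proper $\epsilon$-differentially private $(\alpha,\beta)$-PAC learner for $\mathcal V$. Then, as $N\to\infty$,*
$$\min_{|\mathcal C|=N}\ \max_{\emptyset\neq\mathcal V\subseteq\mathcal C}m(\mathcal V)=\Theta\left(\frac{\log N}{\log\log N}\right),$$
*where the minimum is over classes on all finite domains.*

*Proof* The lower bound is Theorem 3.7. For the upper bound, let $k\ge4$ be least with $k16^k\ge\log N$, and put $s=16^k$. Take any $N$ concepts from the class of Theorem 4.1. By Theorems 4.1 and 2.5, every subclass has $m(\mathcal V)=O(s)$. For large $N$, the choice of $k$ gives $s<16\log N/(k-1)$ and $\log\log N\le5k$. □

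## 5 Lower bounds for sanitization of arbitrary classes

For a database $S\in X^m$, let $Q_c(S)$ be the fraction of its entries on which $c$ equals 1. Following Blum et al. (2013), a mechanism is *$(\alpha,\beta)$-useful* for $\mathcal C$ if, on every $S\in X^m$, with probability at least $1-\beta$ it estimates $Q_c(S)$ with error less than $\alpha$ simultaneously for all $c\in\mathcal C$. The estimates need not come from a synthetic database.

We use the estimates to identify a member of $\mathcal C^\star$ from its witness. Since the database is unlabeled, we submit the positive and negative points of the witness separately. A long witness is spread over several runs of the mechanism.

**Theorem 5.1** *There is an absolute constant $\tau>0$ such that the following holds for every class $\mathcal C$ with $|\mathcal C|\ge N_0$ and all $0<\alpha,\beta,\epsilon\le\tau$. Every $\epsilon$-differentially private mechanism that is $(\alpha,\beta)$-useful for $\mathcal C$ requires a database of size*
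$$m=\Omega\left(\frac{\Lambda(\mathcal C)+\log(1/\beta)}{\epsilon\alpha}\right).$$

*Proof* Let $L=\mathrm{Ldim}(\mathcal C)$, and take $\mathcal C^\star$, $x_0$ and $\kappa$ from Corollary 3.6. In particular, $\ln|\mathcal C^\star|\ge\kappa L$. Set
$$\tau=\min\{1/32,\kappa/22\},\qquad t=\lceil32\alpha m\rceil\le m,\qquad B=\lceil2L/t\rceil.$$
Then $2L\le Bt\le2L+t$ and $B\le2L$.

Fix $c\in\mathcal C^\star$. Concatenate as many whole copies of its witness as fit in $Bt$ entries. The resulting sequence has at least $Bt-L\ge Bt/2$ entries. Every other member of $\mathcal C^\star$ therefore disagrees with $c$ on more than $Bt/8\ge4B\alpha m$ of them.

Split this sequence into $B$ pieces of at most $t$ entries each. For $p\in[B]$, let $S^+_{c,p}$ and $S^-_{c,p}$ consist of the entries of piece $p$ that $c$ labels 1 and 0, respectively. Pad each of these databases to size $m$ with copies of $x_0$. For $c'\in\mathcal C^\star$, define
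$$\sigma_c(c')=\sum_{p=1}^B\big(Q_{c'}(S^+_{c,p})-Q_{c'}(S^-_{c,p})\big).$$
The padding contributes equally for all $c'\in\mathcal C^\star$. So $m(\sigma_c(c)-\sigma_c(c'))$ is the number of disagreements between $c$ and $c'$ on the sequence. Hence
$$\sigma_c(c)-\sigma_c(c')>4B\alpha\qquad\text{for all }c'\ne c. \tag{6}$$

Consider the following procedure on $B$ pairs of databases. It runs the mechanism independently on each database, forms the above signed sum from the estimates, and returns a maximizer in $\mathcal C^\star$, breaking ties in a fixed order. Run it on the databases built for $c$. If all $2B$ runs are accurate, then every sum is estimated to within $2B\alpha$, and by (6) the output is $c$. This happens with probability at least
$$(1-\beta)^{2B}\ge e^{-4\beta B}\ge e^{-8\beta L}.$$

Now run the procedure on databases that contain only $x_0$. They differ from the databases built for $c$ in at most $Bt$ entries in total. Applying (2) to each of the independent runs, we see that each $c\in\mathcal C^\star$ is returned with probability at least $e^{-8\beta L-\epsilon Bt}$. These probabilities sum to 1, so
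$$\ln|\mathcal C^\star|\le8\beta L+\epsilon(2L+32\alpha m+1)\le11\tau L+32\epsilon\alpha m\le\tfrac12\ln|\mathcal C^\star|+32\epsilon\alpha m.$$
This gives $m\ge\kappa\Lambda(\mathcal C)/(64\epsilon\alpha)$.

For the dependence on $\beta$, note that two distinct members of $\mathcal C^\star$ agree at $x_0$. So some $c\in\mathcal C^\star$ and $x\in X$ have $c(x)\ne c(x_0)$. Compare the database containing only $x_0$ with the one obtained from it by replacing $t$ entries by $x$. Their values of $Q_c$ differ by at least $32\alpha$, so no estimate is accurate for both. By (2), $1-\beta\le e^{\epsilon t}\beta$. Therefore
$$32\epsilon\alpha m\ge\ln(1/\beta)-2\beta-\epsilon\ge\tfrac12\ln(1/\beta).$$
The two bounds on $m$ together prove the theorem. □
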